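\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Limit Laws for Maximal Gaussian Sums over Connected Sets in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Place i.i.d.\ standard normal variables on the $n\times n$ grid and let $S_A$ be their sum over a connected set $A$. We prove that the maximum of $S_A/\sqrt{|A|}$ over the connected sets with $\lfloor\rho n^2\rfloor$ sites, $0<\rho<1$, is asymptotically normal. For small $\rho$ the same holds for sets with at most $\rho n^2$ sites. The maximum of $S_A-\lambda|A|$ over all connected sets has a normal limit if $\lambda$ is below the greedy lattice animal constant $\lambda_c$, and a Gumbel limit if $\lambda>\lambda_c$. The maximum of $(S_A-c|A|)/\sqrt{|A|}$ over all connected sets has a normal limit for all but at most countably many $c\in[0,\lambda_c)$; we do not decide whether $c=0$ is an exception. The normal limits come from a central limit theorem for locally near-optimal planar gaussian problems, which assumes no decay of correlations. It also covers the free energy and the ground state energy of the planar Edwards--Anderson spin glass with gaussian couplings and free boundary.
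\end{abstract}

\section{Introduction}
The largest standardized sum of gaussian noise over an interval has the same type of limit law as the largest single observation. This was shown by Siegmund and Venkatraman~\cite{SV} and, independently, by Kabluchko~\cite{K1}.

\begin{theorem}\label{th:line}
Let $X_1,X_2,\ldots$ be i.i.d.\ standard normal variables. There are constants $a_n\sim\sqrt{2\log n}$ such that, for every $\tau\in\R$,
$$
\lim_{n\to\infty}\P\left[\max_{0\le i<j\le n}\frac{X_{i+1}+\ldots+X_j}{\sqrt{j-i}}\le a_n+\frac{\tau}{\sqrt{2\log n}}\right]=\exp(-e^{-\tau}).
$$
\end{theorem}

In higher dimensions, Gumbel limits are known for cubes, rectangles and rescaled kernels~\cite{K2,SA,PWM}. These families have finitely many parameters. Intervals, however, are also the \emph{connected} subsets of $\Z$, and a search for a cluster of unknown shape leads to the maximum over all connected sets. Such statistics are used in genomics and epidemiology~\cite{Ideker,TT}. The associated detection problem is studied in~\cite{ACD,AG}.

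Let $\{X_v,v\in\Z^2\}$ be i.i.d.\ standard normal variables and put $S_A=\sum_{v\in A}X_v$. Let $Q_n=\{1,\ldots,n\}^2$, and let $\cC_n$ be the family of non-empty subsets of $Q_n$ which are connected in the nearest-neighbour graph. Along with the standardized sums we consider
$$
M_n(\lambda)=\max_{A\in\cC_n\cup\{\emptyset\}}(S_A-\lambda|A|),\qquad\lambda\in\R.
$$
For $\lambda>0$, the variable $2\lambda M_n(\lambda)$ is the maximal log-likelihood ratio for a signal of height $2\lambda$ on a connected set. Its order of magnitude was found by Dembo, Gandolfi and Kesten~\cite{DGK}. In our setting their results read as follows.

\begin{theorem}\label{th:DGK}
Let $N_k$ be the maximum of $S_A$ over the connected sets $A\subset\Z^2$ with $0\in A$ and $|A|=k$. Then $N_k/k$ converges a.s.\ to a finite constant $\lambda_c$. Almost surely, $M_n(\lambda)$ is of order $n^2$ if $\lambda<\lambda_c$ and of order $\log n$ if $\lambda>\lambda_c$.
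\end{theorem}

Hammond~\cite{Ham} proved that $M_n(\lambda)/n^2$ converges and studied the geometry of the optimal set. To our knowledge, no limit distribution has been obtained for $M_n(\lambda)$ or for its standardized versions.

Our main result shows that the Gumbel law of Theorem~\ref{th:line} is replaced by the normal law.

\begin{theorem}\label{th:main}
For $\rho\in(0,1)$ let
$$
T_n(\rho)=\max_{A\in\cC_n,\ |A|=\lfloor\rho n^2\rfloor}\frac{S_A}{\sqrt{|A|}},\qquad
L_n(\rho)=\max_{A\in\cC_n,\ |A|\le\rho n^2}\frac{S_A}{\sqrt{|A|}}.
$$
\begin{enumerate}
\item For every $\rho\in(0,1)$ there is $\sigma^2(\rho)\in[\rho,1]$ such that $T_n(\rho)-\E T_n(\rho)$ converges in distribution to $\cN(0,\sigma^2(\rho))$.
\item There is $\rho_0>0$ such that, for $0<\rho\le\rho_0$, the variable $L_n(\rho)-\E L_n(\rho)$ has the same limit.
\end{enumerate}
In both cases the expectation is asymptotic to $n\,s(\rho)/\sqrt\rho$, where $s(\rho)>0$ is defined in~\eqref{eq:s} below.
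\end{theorem}

For the penalized sums we find the limit law at every non-critical value of $\lambda$, with no restriction on the size of the sets.

\begin{theorem}\label{th:pen}
\begin{enumerate}
\item If $\lambda<\lambda_c$, then $(M_n(\lambda)-\E M_n(\lambda))/n$ converges in distribution to $\cN(0,v(\lambda))$ for some $v(\lambda)\in(0,1]$.
\item If $\lambda>\lambda_c$, then there are $\theta=\theta(\lambda)\in(0,\infty)$ and $a_n\sim(2/\theta)\log n$ such that, for every $\tau\in\R$,
$$
\lim_{n\to\infty}\P[M_n(\lambda)\le a_n+\tau/\theta]=\exp(-e^{-\tau}).
$$
\end{enumerate}
\end{theorem}

The second part is a planar counterpart of the limit law for the maximal segmental sum of a random walk with negative drift, see~\cite{KD}.

For standardized sums over sets of all sizes our result is less complete. We allow a baseline $c$ to be subtracted from each observation.

\begin{theorem}\label{th:all}
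For $c\in[0,\lambda_c)$ let $L_n^c=\max_{A\in\cC_n}(S_A-c|A|)/\sqrt{|A|}$.
\begin{enumerate}
\item For every such $c$, no affine normalization of $L_n^c$ converges to the Gumbel law.
\item Suppose that $r\mapsto(s(r)-cr)/\sqrt r$ has a single maximizer in $(0,1]$. Then $L_n^c-\E L_n^c$ converges to a non-degenerate normal law. This condition holds for all but at most countably many $c\in[0,\lambda_c)$.
\end{enumerate}
\end{theorem}

We expect the condition to hold at $c=0$, but we have not proved this.

Central limit theorems for optimization problems are usually derived from stabilization, that is, from the fact that the optimizer near a site is essentially determined by the data near that site; see e.g.~\cite{KL}. We do not know whether the optimal connected set has this property. We use only that the optimization inside an $m\times m$ square can be separated from the outside at a cost $O(m)$. This is enough to show that the \emph{conditional expectation of the optimizer given a noisy copy of the data} is nearly local, and the variance depends on the optimizer only through such conditional expectations. The general statement is Theorem~\ref{th:clt}. The following application has nothing to do with connectivity.

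\begin{theorem}\label{th:EA}
Attach i.i.d.\ standard normal variables $X_{uv}$ to the edges of $Q_n$. For $0<\beta<\infty$ let
$$
H_n=\frac1\beta\log\sum_{\omega\in\{-1,1\}^{Q_n}}\exp\Big(\beta\sum_{uv}X_{uv}\,\omega_u\omega_v\Big),
$$
and for $\beta=\infty$ let $H_n=\max_\omega\sum_{uv}X_{uv}\,\omega_u\omega_v$. For every $\beta\in(0,\infty]$, the variable $(H_n-\E H_n)/n$ converges to a non-degenerate normal law.
\end{theorem}

This is the Edwards--Anderson spin glass with free boundary. Wehr and Aizenman~\cite{WA} showed that variances of this kind have the order of the volume. Chatterjee~\cite{Ch2} proved a central limit theorem for the ferromagnetic random field Ising model.

Our proof rests on the rounding effect of disorder in two dimensions, predicted by Imry and Ma~\cite{IM} and proved by Aizenman and Wehr~\cite{AW}. We use it in the multiscale form of Dario, Harel and Peled~\cite{DHP}. Lemma~\ref{l:rigid}, the covering in the proof of Lemma~\ref{l:compare}, and Lemma~\ref{l:cont} adapt ideas from these papers. The rounding effect controls spatial averages with fixed weights. The step we add is to choose the weights as a function of a correlated copy of the noise, which turns it into a variance estimate.

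\section{Asymptotic Weight per Site}\label{s:lln}
In this section we fix the notation and prove the laws of large numbers needed later. Write $w_\lambda(A)=S_A-\lambda|A|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|w_\lambda(E)|\le|E|^{1/2}\Big(\sum_{v\in Q_n}(X_v-\lambda)^2\Big)^{1/2},\qquad E\subset Q_n.
\end{equation}
Hence, almost surely, changing $o(n^2)$ sites of a set changes its weight by $o(n^2)$.

Let $\cB_m(n)$ be the family of translates of $Q_m$ by vectors of $m\Z^2$ which lie in $Q_n$. We call them \emph{blocks}. They cover all but at most $2mn$ sites of $Q_n$. The restriction $X_B$ of the field to a block $B$ is regarded as an element of $\R^{Q_m}$. Let $\partial B$ be the set of sites of $B$ with a neighbour in $\Z^2\setminus B$. It is connected and has at most $4m$ sites. Put
$$
\cW(B)=\{U\subset B:\ U\cup\partial B\text{ is connected}\},\qquad R_B=\sum_{v\in\partial B}|X_v-\lambda|,
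$$
\begin{equation}\label{eq:F}
F_m^\lambda(x)=\max_{U\in\cW(Q_m)}\sum_{v\in U}(x_v-\lambda),\qquad x\in\R^{Q_m}.
\end{equation}
Since $\emptyset\in\cW(Q_m)$, we have $F_m^\lambda\ge0$. If a connected set $A$ meets $\partial B$, then $A\cap B\in\cW(B)$. Otherwise $A\cap B=\emptyset$ or $A\subset B$, and for non-empty $A$ the latter happens for at most one block. With $C_\lambda=5(1+|\lambda|)$ we have
\begin{equation}\label{eq:ring}
\E R_{Q_m}\le C_\lambda m,\qquad\lim_{m\to\infty}\P[R_{Q_m}+1>C_\lambda m]=0.
\end{equation}

The convergence in the first lemma is known~\cite{Ham}. We include the proof because we need the error bound~\eqref{eq:rate}.

\begin{lemma}\label{l:f}
There is a convex, non-increasing, $1$-Lipschitz function $f$ such that, almost surely, $M_n(\lambda)/n^2\to f(\lambda)$ for all $\lambda$. For every $m$,
\begin{equation}\label{eq:rate}
0\le\E F_m^\lambda(X)-m^2f(\lambda)\le C_\lambda m.
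\end{equation}
Moreover, $f(\lambda)>0$ if and only if $\lambda<\lambda_c$, and $\lambda_c>0$.
\end{lemma}
\begin{proof}
Let $U_B$ attain the maximum $F_m^\lambda(X_B)$. The union of the sets $U_B\cup\partial B$ over $B\in\cB_m(n)$ is connected. Together with the remarks above, this gives, for fixed $m$,
$$
\sum_{B\in\cB_m(n)}(F_m^\lambda(X_B)-R_B)\le M_n(\lambda)\le\sum_{B\in\cB_m(n)}F_m^\lambda(X_B)+o(n^2).
$$
By the strong law, all limit points of $M_n(\lambda)/n^2$ lie between $(\E F_m^\lambda-C_\lambda m)/m^2$ and $\E F_m^\lambda/m^2$. As $m$ is arbitrary, the limit exists and satisfies~\eqref{eq:rate}. The functions $\lambda\mapsto M_n(\lambda)/n^2$ are convex, non-increasing and $1$-Lipschitz. So $f$ has these properties, and the convergence holds for all $\lambda$ simultaneously.

The set where $f>0$ is identified by Theorem~\ref{th:DGK} and continuity. Finally, the first column, the odd rows and all sites with $X_v>0$ form a connected set. Hence $f(0)\ge\frac12\E(X_0)_+>0$ and $\lambda_c>0$.
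\end{proof}

Define
\begin{equation}\label{eq:s}
s(\rho)=\inf_{\lambda\in\R}(f(\lambda)+\lambda\rho),\qquad\rho\in[0,1].
\end{equation}

\begin{lemma}\label{l:s}
The function $s$ is concave and continuous, $s(0)=s(1)=0$, and $s'(0+)=\lambda_c$. In particular, $s>0$ on $(0,1)$. For $\rho\in(0,1)$ the infimum in~\eqref{eq:s} is attained and, almost surely,
$$
\lim_{n\to\infty}n^{-2}\max\{S_A:\ A\in\cC_n,\ |A|=\lfloor\rho n^2\rfloor\}=s(\rho).
$$
\end{lemma}
\begin{proof}
The bounds $\max(0,-\lambda)\le f(\lambda)\le\E(X_0-\lambda)_+$ show that $s(0)=s(1)=0$ and that the infimum is attained for $0<\rho<1$. The function $s$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Convex duality gives $f(\lambda)=\max_{\rho\in[0,1]}(s(\rho)-\lambda\rho)$. Thus $f(\lambda)=0$ exactly when $\lambda\ge s'(0+)$, so $s'(0+)=\lambda_c$.

Fix $\rho\in(0,1)$ and a minimizer $\lambda$ in~\eqref{eq:s}. The upper bound follows from $S_A\le M_n(\lambda)+\lambda|A|$. For the lower bound fix $t>0$, and let $A_+$ and $A_-$ attain $M_n(\lambda-t)$ and $M_n(\lambda+t)$. Then $w_\lambda(A_\pm)\ge M_n(\lambda)-tn^2$ and
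$$
t|A_+|\ge M_n(\lambda-t)-M_n(\lambda),\qquad t|A_-|\le M_n(\lambda)-M_n(\lambda+t).
$$
Since $\lambda$ is a minimizer, $\limsup|A_-|/n^2\le\rho\le\liminf|A_+|/n^2$.

Choose a row meeting $A_+$ and a row meeting $A_-$ (any row if the set is empty). Let $A_j$ consist of these rows, the $j$-th column, the part of $A_+$ to its left and the part of $A_-$ to its right. Define $A_j'$ in the same way with $A_+$ and $A_-$ exchanged. Both sets are connected, and uniformly in $j$,
$$
w_\lambda(A_j)+w_\lambda(A_j')=w_\lambda(A_+)+w_\lambda(A_-)+o(n^2).
$$
As $w_\lambda(A_j')\le M_n(\lambda)$, we get $w_\lambda(A_j)\ge M_n(\lambda)-2tn^2-o(n^2)$.

Consecutive sets in the list $A_-,A_1,\ldots,A_n,A_+$ differ in at most $3n$ sites. So $|A_j|=\rho n^2+o(n^2)$ for some $j$. By adding neighbours, or deleting leaves of a spanning tree, we reach the size $\lfloor\rho n^2\rfloor$ after $o(n^2)$ changes. The resulting connected set has sum at least $(f(\lambda)+\lambda\rho-2t-o(1))n^2$. Let $t\downarrow0$.
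\end{proof}

The remaining sections are arranged as follows. Section~\ref{s:general} contains the general central limit theorem and the proof of Theorem~\ref{th:EA}. The two parts of Theorem~\ref{th:pen} are proved in Sections~\ref{s:normal} and~\ref{s:gumbel}. Theorems~\ref{th:main} and~\ref{th:all} are proved in Section~\ref{s:stand}, and Section~\ref{s:const} comments on the constants.

\section{Locally Optimal Gaussian Functionals}\label{s:general}
We first recall some standard facts, see e.g.~\cite{Ch1}. Let $X,Y,W$ be independent standard gaussian vectors in $\R^N$, and let $\Psi:\R^N\to\R$ be $K$-Lipschitz for the euclidean norm $\|\cdot\|$. Then
\begin{equation}\label{eq:conc}
\Var\Psi(X)\le K^2,\qquad\P[\Psi(X)-\E\Psi(X)\ge t]\le e^{-t^2/(2K^2)}\quad(t\ge0),
\end{equation}
\begin{equation}\label{eq:var}
\Var\Psi(X)=\int_0^1\E\big\|\E[\nabla\Psi(\sqrt u\,Y+\sqrt{1-u}\,W)\mid Y]\big\|^2du,
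\end{equation}
\begin{equation}\label{eq:bessel}
\Var\Psi(X)\ge\frac1N\Big(\E\sum_i\partial_i\Psi(X)\Big)^2+\frac1{2N}\big(\E\langle X,\nabla\Psi(X)\rangle\big)^2.
\end{equation}
Identity~\eqref{eq:var} can be checked on Hermite polynomials. Inequality~\eqref{eq:bessel} is Bessel's inequality for the orthogonal variables $\sum_iX_i$ and $\|X\|^2-N$, followed by integration by parts.

In this section each site carries $q$ independent standard normal variables, where $q$ is fixed, and $\R^B$ stands for $(\R^q)^B$. Fix a constant $C>0$ and functions $F_m:\R^{Q_m}\to\R$, $m\ge1$, such that $|F_m(x)-F_m(y)|\le\|x-y\|_1$. Let $D_m(x)$ be the set of vectors $\gamma\in\R^{Q_m}$ with entries in $[-1,1]$ such that
\begin{equation}\label{eq:D}
F_m(y)\ge F_m(x)+\langle\gamma,y-x\rangle-Cm\qquad\text{for all }y\in\R^{Q_m}.
\end{equation}
These are the subgradients of $F_m$ at $x$, up to an error of the order of the perimeter.

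\begin{defi}\label{d:loc}
A sequence of Borel maps $\gamma_n:\R^{Q_n}\to\R^{Q_n}$ with entries in $[-1,1]$ is called locally optimal if
$$
\eta_m:=\limsup_{n\to\infty}\frac{m^2}{n^2}\sum_{B\in\cB_m(n)}\P[\gamma_n(X)_B\notin D_m(X_B)]
$$
tends to $0$ as $m\to\infty$. A sequence of functions $G_n:\R^{Q_n}\to\R$ is called admissible if $G_n$ is $O(n)$-Lipschitz for the euclidean norm and
$$
\E\|\nabla G_n(X)-\gamma_n(X)\|^2=o(n^2)
$$
for some locally optimal sequence $\gamma_n$.
\end{defi}

\begin{theorem}\label{th:clt}
If $G_n$ is admissible, then $v=\lim n^{-2}\Var G_n(X)$ exists and $(G_n(X)-\E G_n(X))/n$ converges in distribution to $\cN(0,v)$, where $v=0$ is allowed. If $G_n'$ is also admissible, for the same $F_m$ and $C$, then
\begin{equation}\label{eq:same}
\Var(G_n(X)-G_n'(X))=o(n^2).
\end{equation}
\end{theorem}

The proof needs two lemmas. Let $\delta\in(0,1)$ and let $h\in\R^{Q_m}$ have entries $\pm1$. Call $x\in\R^{Q_m}$ \emph{$(h,\delta)$-rigid} if
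$$
\langle h,\gamma-\gamma'\rangle\le\delta qm^2\qquad\text{for all }\gamma,\gamma'\in D_m(x).
$$
The rigid points form a Borel set, because $D_m$ has a closed graph and takes values in a fixed compact set.

\begin{lemma}\label{l:rigid}
For $\delta\in(0,1)$ and $\eps>0$ there is $p=p(\delta,\eps,C)>0$ with the following property. For all $m$, all $h$ as above, all $a\in\R^{Q_m}$ and all $U\subset Q_m$ with $|U|\le\delta m^2/4$, a standard gaussian vector $W\in\R^{Q_m}$ satisfies
$$
\P[a+\eps W\text{ is $(h,\delta)$-rigid}\mid W_U]\ge p.
$$
\end{lemma}
\begin{proof}
Let $g$ equal $h$ outside $U$ and $0$ on $U$. Then $\|g\|_1=\|g\|^2$ and $\|g\|\ge m/2$. Condition on the component of $W$ orthogonal to $g$, which determines $W_U$. Then $a+\eps W=x(Z)$, where $Z$ is standard normal and $x(t)=x_0+\eps tg/\|g\|$ for a fixed vector $x_0$. The function
$$
\varphi(t)=\frac{F_m(x(t))}{\eps\|g\|}
$$
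is $1$-Lipschitz. Fix an integer $K\ge(4+8C/\eps)/\delta$ and put
$$
\Delta(t)=\varphi(t+K)-2\varphi(t)+\varphi(t-K).
$$
Let $\gamma,\gamma'\in D_m(x(t))$. Apply~\eqref{eq:D} to $\gamma$ with $y=x(t+K)$ and to $\gamma'$ with $y=x(t-K)$. Adding the two inequalities gives
\begin{equation}\label{eq:plane}
K\,\frac{\langle g,\gamma-\gamma'\rangle}{\|g\|^2}\le\Delta(t)+\frac{2Cm}{\eps\|g\|}\le\Delta(t)+\frac{4C}{\eps}.
\end{equation}
If $\Delta(t)\le2$, this yields $\langle g,\gamma-\gamma'\rangle\le\delta qm^2/2$. We also have $\langle h-g,\gamma-\gamma'\rangle\le2q|U|\le\delta qm^2/2$. So $x(t)$ is rigid whenever $\Delta(t)\le2$.

The sum $\sum_{j=1}^K\Delta(t+jK)$ telescopes and is at most $2K$. Hence, for every $t\in[0,1)$, one of its terms is at most $2$. It follows that $\{t\in[0,K^2+1]:\Delta(t)\le2\}$ has Lebesgue measure at least $1$. We may take for $p$ the standard normal density at $K^2+1$.
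\end{proof}

The dimension is used in~\eqref{eq:plane}: in the plane, the perimeter of a square has the same order as the square root of its area.

\begin{lemma}\label{l:compare}
Let $\gamma_n$ and $\gamma_n'$ be locally optimal. Fix $u\in[0,1)$ and write $X=\sqrt u\,Y+\sqrt{1-u}\,W$, with $Y,W$ independent and standard gaussian. Then
$$
\E\big\|\E[\gamma_n(X)-\gamma_n'(X)\mid Y]\big\|_1=o(n^2).
$$
\end{lemma}
\begin{proof}
Let $h=h(Y)$ be the vector of signs of the conditional expectation, with the sign of $0$ taken to be $1$. The quantity to be estimated equals $\E\langle h,\gamma_n(X)-\gamma_n'(X)\rangle$.

Fix $\delta\in(0,1)$, an integer $b$ with $b^2\ge4/\delta$, and integers $m,J\ge1$. Put $m_j=mb^j$. Call a block $B\in\cB_{m_j}(n)$, $1\le j\le J$, rigid if $X_B$ is $(h_B,\delta)$-rigid. All but $O(n)$ sites lie in a chain $B_0\subset B_1\subset\ldots\subset B_J$ with $B_j\in\cB_{m_j}(n)$.

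Condition on $Y$ and on $W_{B_{j-1}}$. This fixes $h$ and determines which of $B_1,\ldots,B_{j-1}$ are rigid. By Lemma~\ref{l:rigid} with $\eps=\sqrt{1-u}$ and $U=B_{j-1}$, the block $B_j$ is rigid with conditional probability at least $p$. Thus the chain contains no rigid block with probability at most $(1-p)^J$.

The rigid blocks which are maximal for inclusion are disjoint. Such a block $B$, of side $m_j$, contributes at most $\delta q|B|$ to $\langle h,\gamma_n-\gamma_n'\rangle$ if the restrictions of $\gamma_n$ and $\gamma_n'$ both lie in $D_{m_j}(X_B)$. Otherwise it contributes at most $2q|B|$. A site outside all rigid blocks contributes at most $2q$. Therefore
$$
\limsup_{n\to\infty}\frac{\E\langle h,\gamma_n-\gamma_n'\rangle}{qn^2}\le\delta+2(1-p)^J+2\sum_{j=1}^J(\eta_{m_j}+\eta_{m_j}'),
$$
where $\eta'$ refers to $\gamma_n'$. The number $p$ depends on neither $m$ nor $J$. Let $m\to\infty$, then $J\to\infty$, and finally $\delta\downarrow0$.
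\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:clt}.}]
Apply~\eqref{eq:var} to $\Psi=G_n-G_n'$. The integrand is $O(n^2)$ uniformly in $u$. For fixed $u<1$ it is $o(n^2)$. Indeed, the gradients differ from $\gamma_n$ and $\gamma_n'$ by $o(n)$ in $L^2$, and Lemma~\ref{l:compare} applies because $\|z\|^2\le2\|z\|_1$ for vectors with entries in $[-2,2]$. Dominated convergence gives~\eqref{eq:same}.

By~\eqref{eq:conc} the numbers $v_n=n^{-2}\Var G_n$ are bounded. Choose an infinite set of factorials along which they converge to some $v$. Choose $k_n$ in this set, with repetitions allowed, so that $k_n\to\infty$ and $k_n=o(n)$. Define
$$
G_n'(x)=\sum_{B\in\cB_{k_n}(n)}G_{k_n}(x_B).
$$
Let $\gamma_n'(x)$ equal $\gamma_{k_n}(x_B)$ on each of these blocks and $0$ elsewhere. Then $G_n'$ is $O(n)$-Lipschitz and $\E\|\nabla G_n'-\gamma_n'\|^2=o(n^2)$. Every fixed $m$ divides $k_n$ for large $n$, and the blocks of side $k_n$ cover all but $o(n^2)$ sites. Hence $\eta_m'\le\eta_m$, so $G_n'$ is admissible.

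The summands of $G_n'(X)$ are i.i.d., and their number is asymptotic to $n^2/k_n^2\to\infty$. After centering and division by $k_n$ they have variance $v_{k_n}\to v$ and, by~\eqref{eq:conc}, bounded fourth moments. So $n^{-2}\Var G_n'\to v$, and Lyapunov's theorem gives $(G_n'-\E G_n')/n\to\cN(0,v)$. By~\eqref{eq:same}, both statements pass to $G_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:EA}.}]
Extend the couplings to all edges of $\Z^2$. Take $q=2$ and let the site $v$ carry the edges to $v+(1,0)$ and $v+(0,1)$. The function $H_n$ is convex, with partial derivatives in $[-1,1]$. Let $F_m(x)$ be $H_m(x)$ plus the sum of $|x_e|$ over the edges which are carried by $Q_m$ and leave $Q_m$.

For a block $B$, let $\Gamma$ be the set of the $4m$ edges with exactly one end in $B$. Setting the couplings on $\Gamma$ to zero changes $H_n(x)$ by at most $\sum_{e\in\Gamma}|x_e|$. It turns $H_n(x)$ into $H_m(x_B)$ plus a function of the edges with no end in $B$. So, if $y$ and $x$ differ only on edges carried by $B$,
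$$
\langle\nabla H_n(x),y-x\rangle\le H_n(y)-H_n(x)\le F_m(y_B)-F_m(x_B)+2\sum_{e\in\Gamma}|x_e|.
$$
Since $\E|X_e|<1$, the last term at $x=X$ is at most $8m$ with probability tending to $1$ as $m\to\infty$. Thus $H_n$ is admissible with $C=8$, and Theorem~\ref{th:clt} applies.

It remains to see that $v>0$. Fix a matching of $Q_n$ with $\lfloor n^2/2\rfloor$ edges. By Jensen's inequality, replacing all other couplings by zero does not increase $\E H_n$. Together with convexity this gives
$$
\E\langle X,\nabla H_n(X)\rangle\ge\E H_n(X)-H_n(0)\ge\lfloor n^2/2\rfloor\,\beta^{-1}\E\log\cosh(\beta X_e).
$$
For $\beta=\infty$ the factor after $\lfloor n^2/2\rfloor$ is $\E|X_e|$. Now use~\eqref{eq:bessel} with $N=2n^2$.
\end{proof}

\section{Penalized Sums below the Critical Value}\label{s:normal}
We return to connected sets, with $q=1$, and prove the first part of Theorem~\ref{th:pen}. Let $A_n\in\cC_n\cup\{\emptyset\}$ be Borel functions of $X_{Q_n}$. We say that they are \emph{nearly optimal for $\lambda$} if $w_\lambda(A_n)/n^2\to f(\lambda)$ almost surely.

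\begin{lemma}\label{l:surgery}
Let $\lambda\in\R$ and let $A_n$ be nearly optimal for $\lambda$. For fixed $m$, almost surely, only $o(n^2)$ blocks $B\in\cB_m(n)$ satisfy both
$$
A_n\cap\partial B\ne\emptyset\qquad\text{and}\qquad w_\lambda(A_n\cap B)<F_m^\lambda(X_B)-R_B-1.
$$
\end{lemma}
\begin{proof}
In all such blocks simultaneously, replace $A_n\cap B$ by $U_B\cup\partial B$, where $U_B$ attains $F_m^\lambda(X_B)$. The new set is connected: each $\partial B$ meets $A_n$, and a path of $A_n$ through the interior of $B$ can be redirected along $\partial B$. Every replacement increases the weight by at least $1$. So the number of these blocks is at most $M_n(\lambda)-w_\lambda(A_n)=o(n^2)$.
\end{proof}

\begin{proposition}\label{p:local}
Let $\lambda<\lambda_c$ and let $A_n$ be nearly optimal for $\lambda$. Then the indicators $1_{A_n}$ are locally optimal, with $F_m=F_m^\lambda$ and $C=C_\lambda$.
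\end{proposition}
\begin{proof}
Suppose that $A_n$ meets $\partial B$. Then $A_n\cap B\in\cW(B)$, so for all $y$,
$$
F_m^\lambda(y)\ge w_\lambda(A_n\cap B)+\langle1_{A_n\cap B},y-X_B\rangle.
$$
If $R_B+1\le C_\lambda m$ and $B$ is not one of the blocks of Lemma~\ref{l:surgery}, it follows that $1_{A_n\cap B}\in D_m(X_B)$.

Let $Z_n$ be the number of blocks $B\in\cB_m(n)$ with $A_n\cap\partial B=\emptyset$. Summing the bound $w_\lambda(A_n\cap B)\le F_m^\lambda(X_B)$ over the other blocks, we obtain
$$
w_\lambda(A_n)\le(n^2-m^2Z_n)f(\lambda)+\sum_{B\in\cB_m(n)}|F_m^\lambda(X_B)-m^2f(\lambda)|+o(n^2).
$$
The function $F_m^\lambda$ is $m$-Lipschitz. By~\eqref{eq:rate} and~\eqref{eq:conc}, each term of the sum has mean at most $(C_\lambda+1)m$. Since $f(\lambda)>0$, the strong law gives
$$
\limsup_{n\to\infty}\frac{m^2Z_n}{n^2}\le\frac{C_\lambda+1}{mf(\lambda)}\qquad\text{a.s.}
$$
Proportions of blocks are bounded by $1$, so Fatou's lemma yields
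$$
\eta_m\le\P[R_{Q_m}+1>C_\lambda m]+\frac{C_\lambda+1}{mf(\lambda)}.
$$
This tends to $0$ by~\eqref{eq:ring}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:pen}, part 1.}]
The function $M_n(\lambda)$ is $n$-Lipschitz in $X$. Its gradient is $1_{A_n}$, where $A_n$ is the a.s.\ unique optimal set. By Lemma~\ref{l:f} and Proposition~\ref{p:local} it is admissible, so Theorem~\ref{th:clt} gives a normal limit with variance $v(\lambda)\le1$. Since $f(\lambda)>0$, inequality~\eqref{eq:CS} shows that $\liminf|A_n|/n^2>0$ a.s. By~\eqref{eq:bessel} and Fatou's lemma, $v(\lambda)\ge\liminf(\E|A_n|/n^2)^2>0$.
\end{proof}

\section{Penalized Sums above the Critical Value}\label{s:gumbel}
Here we prove the second part of Theorem~\ref{th:pen}. Fix $\lambda>\lambda_c$ and put $\eps=(\lambda-\lambda_c)/2$. The letter $K$ denotes constants depending only on $\lambda$.

The variable $N_k$ of Theorem~\ref{th:DGK} is $\sqrt k$-Lipschitz, so $\E N_k/k\to\lambda_c$. For large $k$ and $x\ge0$, inequality~\eqref{eq:conc} bounds $\P[N_k-\lambda k\ge x]$ by $\exp(-(x+\eps k)^2/(2k))$. The finitely many remaining $N_k$ have gaussian tails. Hence
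\begin{equation}\label{eq:tail}
\P[N_k-\lambda k\ge x]\le Ke^{-\eps x-\eps^2k/2},\qquad k\ge1,\ x\ge0.
\end{equation}
Order $\Z^2$ lexicographically. For $x\ge0$, let $\pi(x)$ be the probability that some finite connected set $A$ with smallest site $0$ has $w_\lambda(A)\ge x$.

\begin{lemma}\label{l:theta}
The limit $\theta=\lim_{x\to\infty}-x^{-1}\log\pi(x)$ exists and lies in $(0,\infty)$.
\end{lemma}
\begin{proof}
Let $E_z$ be the event that some finite connected set with smallest site $0$ and largest site $z$ has weight at least $x$. By~\eqref{eq:tail}, a.s.\ only finitely many $E_z$ occur. So the disjoint events $E_z'=E_z\setminus\bigcup_{z'<z}E_{z'}$ have total probability $\pi(x)$.

The event $E_z'$ depends only on the sites $v\le z$. Independently of it, with probability $\pi(y)$, some connected set with smallest site $z+(1,0)$ has weight at least $y$. The two sets are disjoint and their union is connected. Thus $\pi(x+y)\ge\pi(x)\pi(y)$. As $\pi$ is positive and monotone, Fekete's lemma gives a finite limit $\theta$. By~\eqref{eq:tail}, $\theta\ge\eps$.
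\end{proof}

Let $\ell=\lfloor\log^2n\rfloor$ and $p_n(x)=\P[M_\ell(\lambda)>x]$. Let $\Phi$ be the standard normal distribution function. We use the following consequence of Ehrhard's inequality~\cite{Ehr}: if $\Psi$ is convex and $X$ is standard gaussian, then $x\mapsto\Phi^{-1}(\P[\Psi(X)\le x])$ is concave.

\begin{lemma}\label{l:ratio}
There are $a_n\sim(2/\theta)\log n$ such that $(n/\ell)^2p_n(a_n+x)\to e^{-\theta x}$ for every $x\in\R$.
\end{lemma}
\begin{proof}
For $x>0$ and large $n$ we have
$$
\pi(x+1)-Ke^{-\eps^2\ell/6}\le p_n(x)\le\ell^2\pi(x).
$$
The upper bound is a union bound over the smallest site. For the lower bound, place the smallest site at the centre of $Q_\ell$ and use~\eqref{eq:tail} to discard the sets with at least $\ell/3$ sites. By Lemma~\ref{l:theta}, $\log p_n(t\log n)\sim-\theta t\log n$ for every $t>0$.

The function $g_n=\Phi^{-1}(1-p_n)$ is finite and concave on $(0,\infty)$, hence continuous, and
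$$
\frac{g_n(t\log n)}{\sqrt{\log n}}\to\sqrt{2\theta t},\qquad t>0.
$$
For large $n$ we can choose $a_n$ with $p_n(a_n)=\ell^2/n^2$, and then $a_n\sim(2/\theta)\log n$. When concave functions converge to a differentiable limit, their one-sided derivatives converge locally uniformly. At $t=2/\theta$ the limit has value $2$ and derivative $\theta/2$. Therefore
$$
g_n(a_n)\sim2\sqrt{\log n},\qquad g_n(a_n+x)-g_n(a_n)=\frac{\theta x/2+o(1)}{\sqrt{\log n}}.
$$
The relation $1-\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ now gives $p_n(a_n+x)/p_n(a_n)\to e^{-\theta x}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:pen}, part 2.}]
Put $u_n=a_n+\tau/\theta$. The disjoint blocks of side $\ell$ give
$$
\P[M_n(\lambda)\le u_n]\le(1-p_n(u_n))^{\lfloor n/\ell\rfloor^2}.
$$
Let $k=\lceil\log^{3/2}n\rceil$. By~\eqref{eq:tail}, with probability tending to $1$ every set in $\cC_n$ with more than $k$ sites has negative weight. Every other set in $\cC_n$ lies in one of the squares $Q_\ell+(\ell-k)(i,j)$, $0\le i,j\le n/(\ell-k)$. There are $(1+o(1))n^2/\ell^2$ of them. The event that such a square contains no connected set of weight above $u_n$ is decreasing in the independent variables $X_v$. By Harris' inequality these events are positively correlated, so
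$$
\P[M_n(\lambda)\le u_n]\ge(1-p_n(u_n))^{(1+o(1))n^2/\ell^2}-o(1).
$$
By Lemma~\ref{l:ratio}, both bounds converge to $\exp(-e^{-\tau})$.
\end{proof}

\section{Standardized Sums over Connected Sets}\label{s:stand}
By Lemma~\ref{l:s}, the best set of density $\rho$ is nearly optimal for any minimizer $\lambda$ in~\eqref{eq:s}. Proposition~\ref{p:local} requires $\lambda<\lambda_c$. We therefore have to exclude that the optimal density jumps to zero at $\lambda_c$.

\begin{lemma}\label{l:cont}
We have $f'(\lambda_c-)=0$. Consequently, for $\rho\in(0,1)$ every minimizer in~\eqref{eq:s} is smaller than $\lambda_c$.
\end{lemma}
\begin{proof}
The second claim follows from the first, since $f$ vanishes on $[\lambda_c,\infty)$. Suppose that $r=-f'(\lambda_c-)$ is positive. Then $\lambda_c$ is a minimizer in~\eqref{eq:s} for $\rho=r$. Thus $s(r)=\lambda_cr>0$, which forces $r<1$. By Lemma~\ref{l:s}, the best sets $A_n$ with $\lfloor rn^2\rfloor$ sites are nearly optimal for $\lambda_c$.

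From now on take $\lambda=\lambda_c$ and $C=C_{\lambda}$. Define
$$
V_m=m^{-2}\max\{|U|:\ U\in\cW(Q_m),\ w_\lambda(U)\ge-R_{Q_m}-1\}\in[0,1].
$$
For all but $o(n^2)$ blocks $B\in\cB_m(n)$, the set $A_n\cap B$ lies in $\cW(B)$ and has weight at least $-R_B-1$. This is trivial if the set is empty, and follows from Lemma~\ref{l:surgery} and $F_m^\lambda\ge0$ if it meets $\partial B$. The strong law gives
\begin{equation}\label{eq:V}
r\le\E V_m\qquad\text{for every }m.
\end{equation}

Let $X+t$ be the field with $t>0$ added at each site. By~\eqref{eq:F},
\begin{equation}\label{eq:shift}
tm^2V_m\le F_m^\lambda(X+t)+R_{Q_m}+1.
\end{equation}
First keep $t$ fixed. By~\eqref{eq:ring}, \eqref{eq:rate} and~\eqref{eq:conc}, the right-hand side divided by $m^2$ converges in probability to $f(\lambda_c-t)$. Since $f(\lambda_c-t)/t\to r$ as $t\downarrow0$, we obtain $\E(V_m-r)_+\to0$.

Next take $t=K/m$ with $K=6C/r$. As $f(\lambda_c)=0$, Markov's inequality and~\eqref{eq:rate} give $\P[F_m^\lambda(X)\le2Cm]\ge1/2$. For any vector $a$ and any Borel set $E$, a change of measure and the Cauchy--Schwarz inequality give
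$$
\P[X+a\in E]\ge e^{-\|a\|^2}\P[X\in E]^2.
$$
Our shift has norm $K$, so $F_m^\lambda(X+t)\le2Cm$ with probability at least $e^{-K^2}/4$. By~\eqref{eq:ring} and~\eqref{eq:shift}, for large $m$ we have $V_m\le3C/K=r/2$ with probability at least $e^{-K^2}/5$. The two estimates imply $\limsup\E V_m<r$, which contradicts~\eqref{eq:V}.
\end{proof}

For $c\in[0,\lambda_c)$ put $\psi_c(r)=(s(r)-cr)/\sqrt r$ and $\psi_c(0)=0$. By Lemma~\ref{l:s}, $\psi_c$ is continuous on $[0,1]$, positive for small $r>0$, and $\psi_c(1)\le0$. So for each $\rho\in(0,1]$ its maximizers in $[0,\rho]$ form a compact subset of $(0,1)$.

\begin{proposition}\label{p:ratio}
Let $c\in[0,\lambda_c)$, $\rho\in(0,1]$ and
$$
\Lambda_n=\max_{A\in\cC_n,\ |A|\le\rho n^2}\frac{S_A-c|A|}{\sqrt{|A|}}.
$$
Let $A_n$ be the a.s.\ unique optimal set.
\begin{enumerate}
\item Almost surely, $\Lambda_n/n\to\max_{[0,\rho]}\psi_c$, and every limit point of $|A_n|/n^2$ maximizes $\psi_c$ in $[0,\rho]$. Moreover, $\liminf\Var\Lambda_n>0$.
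\item If the maximizer $r$ is unique, then $\Lambda_n-\E\Lambda_n$ converges in distribution to $\cN(0,v(\lambda)/r)$, where $\lambda$ is any minimizer of $f(\lambda)+\lambda r$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{l:s} gives $\liminf\Lambda_n/n\ge\max_{[0,\rho]}\psi_c$. Consider a subsequence along which $|A_n|/n^2\to r$. If $r>0$, the bounds $S_{A_n}\le M_n(\lambda)+\lambda|A_n|$, valid for all $\lambda$, give $\limsup\Lambda_n/n\le\psi_c(r)$ along it. If $r=0$, then Theorem~\ref{th:DGK} gives
$$
\Lambda_n\le M_n(\lambda_c+1)+(\lambda_c+1)\sqrt{|A_n|}=o(n)
$$
along it. This proves the two almost sure statements. The function $\Lambda_n$ is $1$-Lipschitz, with gradient $1_{A_n}/\sqrt{|A_n|}$. By~\eqref{eq:bessel}, $\Var\Lambda_n\ge(\E\sqrt{|A_n|}/n)^2$, which stays away from $0$.

Now let $r$ be the only maximizer. Then $|A_n|/n^2\to r$ and $S_{A_n}/n^2\to s(r)$ a.s., so
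$$
w_\lambda(A_n)/n^2\to s(r)-\lambda r=f(\lambda).
$$
By Lemma~\ref{l:cont}, $\lambda<\lambda_c$. By Proposition~\ref{p:local}, the indicators $1_{A_n}$ are locally optimal. The function $G_n=\sqrt r\,n\Lambda_n$ is $n$-Lipschitz, and bounded convergence gives
$$
\E\|\nabla G_n-1_{A_n}\|^2=\E\big(\sqrt r\,n-\sqrt{|A_n|}\big)^2=o(n^2).
$$
Thus $G_n$ and $M_n(\lambda)$ are admissible for the same $F_m$ and $C$. Theorem~\ref{th:clt} shows that $(G_n-\E G_n)/n\to\cN(0,v(\lambda))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}.}]
Let $\lambda$ be a minimizer in~\eqref{eq:s}. The function $G_n=\lfloor\rho n^2\rfloor^{1/2}T_n(\rho)$ is $n$-Lipschitz, and its gradient is the indicator of the optimal set. By Lemmas~\ref{l:s} and~\ref{l:cont} and Proposition~\ref{p:local}, it is admissible. Theorem~\ref{th:clt} gives part~1, with
$$
\sigma^2(\rho)=\lim_{n\to\infty}\Var T_n(\rho)=v(\lambda)/\rho.
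$$
The bounds $\rho\le\sigma^2(\rho)\le1$ follow from~\eqref{eq:bessel} and~\eqref{eq:conc}.

Since $s$ is concave and $s'(0+)=\lambda_c>0$, there is $\rho_0\in(0,1)$ with $s'(\rho_0-)>\lambda_c/2$. For almost every $r\in(0,\rho_0)$ we then have $s'(r)>\lambda_c/2\ge s(r)/(2r)$. Hence $\psi_0$ is strictly increasing on $[0,\rho_0]$. For $\rho\le\rho_0$, part~2 follows from Proposition~\ref{p:ratio} with $c=0$ and $r=\rho$.

In both cases the maximum divided by $n$ converges a.s.\ to $s(\rho)/\sqrt\rho$. The variances are at most $1$, so the expectations divided by $n$ have the same limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:all}.}]
We use Proposition~\ref{p:ratio} with $\rho=1$. By~\eqref{eq:conc}, the variables $L_n^c-\E L_n^c$ have uniformly subgaussian tails. Their variances stay away from $0$. So they are tight, and every subsequential limit is non-degenerate and subgaussian. The Gumbel law has an exponential upper tail, and part~1 follows from the convergence of types theorem.

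The normal limit in part~2 is given by Proposition~\ref{p:ratio}. Finally, $c\mapsto\max_{[0,1]}\psi_c$ is a maximum of affine functions of $c$, and each maximizer $r$ provides the subgradient $-\sqrt r$. This convex function is differentiable outside an at most countable set, and at its points of differentiability in $(0,\lambda_c)$ the maximizer is unique.
\end{proof}

\section{Remarks on the Constants}\label{s:const}
We have no closed formulae for $f$, $s$, $v$ or $\theta$. By~\eqref{eq:rate}, a problem on an $m\times m$ square determines $f(\lambda)$ with an error of at most $5(1+|\lambda|)/m$.

The function $T_n(\rho)$ is positively homogeneous in $X$, so $\langle X,\nabla T_n(\rho)\rangle=T_n(\rho)$. Keeping both terms in~\eqref{eq:bessel}, we find
$$
\rho+\frac{s(\rho)^2}{2\rho}\le\sigma^2(\rho)\le1.
$$
The term $\rho$ is the contribution of the total sum $S_{Q_n}$. Thus the total sum does not account for all of the limiting fluctuation.

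The normal limits above are centered at the expectation, which we have determined only to first order. The same is true of the constants $a_n$ in Theorem~\ref{th:pen}. We have not found the limit law of $M_n(\lambda_c)$, and the proof of normality does not extend to dimensions above two, where~\eqref{eq:plane} fails.

\end{document}
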